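# The Complexity of Learning Bayesian Coreset Weights Without an Exact Coreset

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian coreset stands in for a large data set by reweighting $M$ of its points. Coreset MCMC learns the weights from draws of the coreset posterior, and is known to converge when some weights reproduce the full posterior exactly. Exact weights rarely exist outside exponential families, and it has been expected that inexactness only adds the error of the best coreset. We show that this expectation can be met up to a threshold and fails beyond it. Let $\sigma$ be the subexponential norm of the log density ratio between a coreset posterior and the full posterior. If $\sigma\lesssim 1/M$, a new learning-rate-free method, *Cold Cut*, matches the KL error of that coreset up to $O(\sigma^3)+\varepsilon$. It uses $\tilde O(M^2+M/\varepsilon^2)$ draws in any model with bounded log-likelihoods. For larger $\sigma$, the optimal number of draws and likelihood evaluations is $\exp(\Theta(M\sigma))$, up to a factor $\log(1/\sigma)$ in the exponent. Finally, when only the optimal KL error is known to be small, finding useful weights is NP-hard, even for logistic regression.

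## 1 Introduction

Each step of a standard Markov chain Monte Carlo (MCMC) algorithm reads all $N$ observations. *Bayesian coresets* [Huggins et al., 2016] avoid this cost by working with $M\ll N$ weighted observations. Current constructions first fix the $M$ points and then optimize their weights [Naik et al., 2022; Chen et al., 2022; Chen and Campbell, 2024]. Good weights are known to exist in many models, with $M$ polylogarithmic in $N$ [Campbell, 2024].

Much less is known about finding those weights. Chen and Campbell [2024] prove that Coreset MCMC converges, and Chen, Huggins, and Campbell [2025] give a convergence theorem for its tuning-free variant, Hot DoG. Both results assume an *exact* coreset, together with a uniform lower bound on a covariance matrix. Chen et al. [2025] anticipate that dropping exactness would only leave a persistent error equal to that of the optimal coreset. Since almost every coreset used in practice is inexact, much of the case for the approach rests on this expectation.

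In this work, we determine when it can be met. The relevant quantity is the product $M\sigma$, where $\sigma$ measures inexactness (Section 3). The table summarizes our results, with $c$ and $C$ absolute constants.

| Known about some coreset | Cost of matching it |
|---|---|
| $\sigma\le c/M$ | $\tilde O(M^2+M/\varepsilon^2)$ queries (Theorem 1a) |
| $C/M\le\sigma\le c$ | at least $e^{\Omega(M\sigma)}$ queries (Theorem 2), and at most $e^{O(M\sigma\log(1/\sigma))}\tilde O(\varepsilon^{-2})$ (Theorem 1b) |
| only that its KL error is small | NP-hard for logistic regression (Theorem 3) |

The upper bounds come from a new method, Cold Cut. It needs no exact coreset, covariance lower bound, log-concavity, learning rate, or objective values. The lower bound applies to every black-box method, even one given perfect draws from all coreset posteriors. To our knowledge, these are the first computational lower bounds for optimizing Bayesian coreset weights on a fixed support.

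## 2 Background

### 2.1 Bayesian Coresets

Let $\pi_0$ be a prior on a measurable space $\Theta$, and let $\ell_1,\dots,\ell_N$ be real-valued log-likelihoods. The coreset consists of the first $M$ observations. Write

$$L=\sum_{n=1}^N\ell_n,\qquad \phi=(\ell_1,\dots,\ell_M),\qquad A(w)=\log\int e^{w\cdot\phi}\,d\pi_0 .$$

The full posterior is $\pi\propto e^L\pi_0$, and the coreset posterior is $\pi_w=e^{w\cdot\phi-A(w)}\pi_0$. Following Campbell and Beronov [2019], weights are chosen by solving

$$\min_{w\in\mathcal W}\ \mathrm{KL}(\pi_w\|\pi),\qquad \mathcal W=\Big\{w\in\mathbb R^M_+:\ \sum_m w_m\le B\Big\},\tag{1}$$

typically with $B=N$. We write $\overline{\mathrm{KL}}(w)$ and $\underline{\mathrm{KL}}(w)$ for the larger and the smaller of $\mathrm{KL}(\pi_w\|\pi)$ and $\mathrm{KL}(\pi\|\pi_w)$.

### 2.2 Coreset MCMC

The gradient of (1) is $\mathrm{Cov}_{\pi_w}(\phi,\,w\cdot\phi-L)$. Coreset MCMC alternates between drawing from the current $\pi_w$ and taking a step along an estimate of this gradient. The following definition allows any use of the same resources.

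**Definition.** A *black-box method* knows $\Theta$, $\pi_0$ and the size parameters of the problem. It makes adaptive, possibly random, queries of two kinds and then outputs weights.

- A *draw* specifies any $w\in\mathbb R^M$ and returns an independent $\theta\sim\pi_w$.
- An *evaluation* specifies any $\theta\in\Theta$ and returns any or all of $\ell_1(\theta),\dots,\ell_N(\theta)$.

This covers Coreset MCMC with any optimizer, including Hot DoG, whether its kernel samples exactly or is built from likelihood evaluations. Granting exact draws separates the difficulty of learning from that of mixing. If each of $q$ draws instead has total variation error at most $1/(100q)$ given the past, success probabilities change by at most $0.01$.

## 3 Coreset MCMC Without an Exact Coreset

A method that starts with poor weights sees the likelihood only in the tails of $\pi$. A useful measure of inexactness must therefore say something about those tails. We use

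$$\sigma(w)=\inf\Big\{s>0:\ \mathbb E_\pi\exp\Big(\frac1s\Big|\log\frac{d\pi_w}{d\pi}\Big|\Big)\le2\Big\}.\tag{2}$$

An exact coreset has $\sigma(w)=0$, and $\overline{\mathrm{KL}}(w)=O(\sigma(w)^2)$ when $\sigma(w)$ is small. If $w\cdot\phi$ is uniformly within $\eta$ of $L$ plus a constant, then $\sigma(w)\le3\eta$. Unlike a uniform bound, (2) allows the error to grow in regions of low posterior probability.

Existing bounds on coreset quality already control $\sigma$. Campbell [2024, Sec. 5] assumes that $\mathbb E_\pi\exp\big(\sum_n v_n(\ell_n-\mathbb E_\pi\ell_n)\big)\le e^{v^\top Vv}$ whenever $v^\top Vv\le1$, for some matrix $V\succeq 0$. He deduces $\overline{\mathrm{KL}}(w)\le4\kappa^2$, where $\kappa^2=(w-1)^\top V(w-1)\le 1/4$ and $w$ is padded with zeros. Taking $v=\pm(w-1)/\kappa$ and applying Jensen's inequality gives $\sigma(w)\le4\kappa$. So any coreset for which that bound is a small multiple of $M^{-2}$ lies below our threshold.

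The closest earlier results come from several areas. Naik et al. [2022] analyze a quasi-Newton method for (1) under conditions on exact covariance matrices. In linear bandits with $M$ known features, misspecification is amplified by $\sqrt M$ [Du et al., 2020; Lattimore et al., 2020], and Liu et al. [2023] study errors that grow with suboptimality. Separately, an oracle for a convex body can hide a spike of relative length nearly $\sqrt M$ [Brieden et al., 2001]. Our lower bound uses both mechanisms and shows that their factors multiply, which puts the threshold at $1/M$. A tolerance of this order also appears in approximately convex optimization [Belloni et al., 2015]. Those algorithms do not apply here, because (1) can be far from convex and its values are unavailable.

## 4 Cold Cut

Cold Cut maintains a convex region $K$ that contains good weights. It shrinks $K$ until all posteriors indexed by $K$ are comparable, and then solves one convex program. The method is given in Algorithm 1.

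### 4.1 Probing and Cutting

Given a centre $w_0\in K$, let $\|a\|_K=\max_{w\in K}|a\cdot(w-w_0)|$. We choose a finite set $S\subseteq K-w_0$ and a factor $\gamma\ge1$ such that

$$\|a\|_K\le\gamma\max_{v\in S}|a\cdot v|\qquad\text{for all }a\in\mathbb R^M.\tag{3}$$

For an ellipsoid, $S$ is the set of semi-axes and $\gamma=\sqrt M$.

We then draw from the posteriors with weights $w_0\pm20\gamma v$, $v\in S$. These *probes* surround $K$, so convexity of $A$ lets their draws control every posterior indexed by $K$. In particular, the observed spread $D$ of $\phi$ across the probes bounds how far the draws lie in the tails of $\pi$. By (2), the misspecification error at the draws is then $O(\sigma\gamma D)$.

Comparing the full log-likelihood at two probes therefore confines the good weights to a slab of relative width $O(\sigma\gamma)$. A slab of relative width $1/(6\gamma)$ suffices to shrink $K$, so the method makes progress when $\sigma\lesssim\gamma^{-2}$.

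We give two versions (Appendix A.1). The *ellipsoid version* uses classical parallel cuts [Bland et al., 1981]. The *design version* of degree $t$ uses more probes to obtain $\gamma^2=O(M/t)$. It adapts the polynomial lifting that Barvinok [2014] used to approximate convex bodies by polytopes.

### 4.2 Refinement

Once the spread is small, importance sampling from $\pi_{w_0}$ to $\pi$ has bounded variance. We fit the final weights using the convex loss

$$\rho(x)=2+(|x|-1)e^{|x|}=1+\sum_{k\ge2}\frac{k-1}{k!}|x|^k.\tag{4}$$

The function $\rho-1$ dominates the integrands of both KL divergences and agrees with them to second order.

> **Algorithm 1: Cold Cut**
>
> 1. Let $K$ be the ball of radius $2B$ about the origin.
> 2. Repeat at most $J$ times:
>    1. Choose $w_0,S,\gamma$ satisfying (3), and set $s=20\gamma$.
>    2. For each $v\in\{0\}\cup S\cup(-S)$, take $m$ draws from $\pi_{w_0+sv}$. Let $\bar\phi_v$ be their average of $\phi$.
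>    3. Choose $v$ maximizing $\|\bar\phi_v-\bar\phi_0\|_K$. Set $a=\bar\phi_v-\bar\phi_0$ and $D=\|a\|_K$. If $sD\le1$, go to step 3.
>    4. Let $y=\bar L_v-\bar L_0$ be the difference of the averages of $L$ over these two batches. Update $K$ with the cut $\{w:|a\cdot w-y|\le D/(6\gamma)\}$.
> 3. Draw $\theta_1,\dots,\theta_n\sim\pi_{w_0}$. Return the $w$ that, jointly with $b\in\mathbb R$, minimizes over $w\in K\cap\mathcal W$
> $$\sum_{i=1}^n e^{L(\theta_i)-w_0\cdot\phi(\theta_i)}\,\rho\big(w\cdot\phi(\theta_i)+b-L(\theta_i)\big).$$

The counts $J,m,n$ are specified in Appendix A. The probes may have negative weights, but the output lies in $\mathcal W$.

### 4.3 Convergence Analysis

Our only assumption on the model is that $|\ell_1|,\dots,|\ell_M|\le R$. It plays the role of the bounded gradient assumption of Chen et al. [2025]. We take $R,B\ge2$, and $\tilde O$ hides powers of $\log(MRB/\varepsilon)$. The following theorem is proved in Appendix A.

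**Theorem 1 (Cold Cut convergence).** *There are absolute constants $c,C>0$ with the following property. Let $\varepsilon\in(0,1)$, and let $w^\star\in\mathcal W$ satisfy $\sigma(w^\star)\le\sigma$, where $0<\sigma\le c$. With probability at least $0.9$, Cold Cut returns $\hat w\in\mathcal W$ such that*

$$\overline{\mathrm{KL}}(\hat w)\le\underline{\mathrm{KL}}(w^\star)+C\sigma^3+\varepsilon\tag{5}$$

*in each of the following cases.*

*(a) If $\sigma\le c/M$, the ellipsoid version does so with $\tilde O(M^2+M/\varepsilon^2)$ draws. It evaluates the full data at only $\tilde O(M/\varepsilon^2)$ points and does not take $\sigma$ as an input.*

*(b) If $\sigma>c/M$, the design version of degree $t=\lceil6\cdot10^4M\sigma\rceil$ does so with $\exp\big(O(M\sigma\log(1/\sigma))\big)\,\tilde O(\varepsilon^{-2})$ queries.*

The leading constant in (5) is one, so the persistent error is that of the coreset $w^\star$ up to a third-order term. With $B=N$, the numbers of draws and of passes over the data are polylogarithmic in $N$. The remaining computation in case (a) consists of matrix operations and one convex program in $M+1$ variables. In case (b) we count queries only.

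## 5 Lower Bounds

**The threshold is unavoidable.** Our second result, proved in Appendix B, shows that no method avoids the exponential cost in Theorem 1(b).

**Theorem 2 (Query lower bound).** *There are absolute constants $c,C>0$ such that the following holds for $M\ge C$, with $R=M$ and $B=N=M^2$.*

*(a) Let $C/M\le\sigma\le1/2$. For every black-box method making at most $e^{cM\sigma}$ queries, there is an instance in which some $w^\star\in\mathcal W$ has $\sigma(w^\star)\le\sigma$ and $\overline{\mathrm{KL}}(w^\star)\le e^{-cM}$, yet the output satisfies*
$$\mathbb E\,\mathrm{TV}(\pi_{\hat w},\pi)\ge0.9 .$$

*(b) Let $C/\sqrt M\le\eta\le1$. Every method making at most $\exp\big(c(M\eta^2)^{1/3}\big)$ queries fails in the same way on an instance in which some $w^\star\in\mathcal W$ has $|\log(d\pi_{w^\star}/d\pi)|\le\eta$ everywhere.*

Thus polynomially many queries suffice for $\sigma=O(1/M)$ and do not suffice for $\sigma=\omega(\log M/M)$. The transition is abrupt: below it one can match the coreset, while above it the output may be nearly singular to the posterior.

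Appendix B.2 gives two extensions. The lower bound survives uniform subsampling of the coreset points, with a logarithmic loss in the exponent. It also holds when all assumptions of Chen et al. [2025] other than exactness are satisfied with polynomial constants.

**Small KL error alone does not suffice in standard models.** Theorem 2 relies on a hidden mode. One might hope that (1) is easy when the model is explicit and log-concave. Consider logistic regression with prior $\mathcal N(0,I_d)$ and known offsets. With the responses absorbed into the signs,

$$\ell_n(\theta)=z_n-\log(1+e^{z_n}),\qquad z_n=x_n\cdot\theta+o_n .$$

**Theorem 3 (Hardness for logistic regression).** *Fix $\varepsilon\in(0,1)$ and let $B=N$. Given a data set with polynomially bounded rational entries, it is NP-hard to distinguish between the following cases:*

- *some $w\in\mathcal W$ has $\mathrm{KL}(\pi_w\|\pi)\le\varepsilon$;*
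- *every $w\in\mathbb R^M_+$ has $\mathrm{KL}(\pi_w\|\pi)>1/\varepsilon$.*

*In the first case, it is also NP-hard to find $w\in\mathbb R_+^M$ with $\mathrm{KL}(\pi_w\|\pi)\le1/\varepsilon$.*

The proof is in Appendix C. These posteriors are strongly log-concave with polynomial condition number, so they can be sampled in polynomial time. Unless NP = RP, optimizing the coreset is therefore harder than the inference it is meant to accelerate.

Problem (1) has no sparsity constraint, but one arises implicitly. A heavily weighted point removes a small part of the posterior's tail, so the KL divergence effectively counts the heavy points. This lets us use the classical reduction from Label Cover to sparse solutions of linear systems [Arora et al., 1997; Amaldi and Kann, 1998].

## 6 Conclusion

We characterized the worst-case cost of learning coreset weights without an exact coreset. Inexactness of order $1/M$ can be tolerated with polynomially many queries and no learning rate. Larger inexactness costs exponentially in $M\sigma$, and a small optimal KL error gives no computational guarantee even in logistic regression.

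The factor $\log(1/\sigma)$ between our exponents remains open. We have not optimized constants or tested Cold Cut empirically, and its probes may be harder to sample than ordinary coreset posteriors. It would be useful to identify the models in which nonnegative probes suffice.

## A Cold Cut Convergence

Throughout this appendix, $r=\log(d\pi_{w^\star}/d\pi)$. Hence

$$\mathbb E_\pi e^{|r|/\sigma}\le2,\qquad L=w^\star\cdot\phi-r+\text{constant}.\tag{6}$$

### A.1 Update Rules

**Ellipsoid version.** Here $K=\{w_0+\Sigma^{1/2}x:\|x\|_2\le1\}$, the set $S$ consists of the $M$ semi-axes, and $\gamma=\sqrt M$. Then $\|a\|_K^2=a^\top\Sigma a=\sum_{v\in S}(a\cdot v)^2$, which gives (3). For a cut, let $g=\Sigma a/D$, and let $\alpha$ be $(y-a\cdot w_0)/D$ clipped to $[-1,1]$. The update is

$$w_0\leftarrow w_0+\alpha g,\qquad \Sigma\leftarrow\Big(1+\frac1M\Big)(\Sigma-gg^\top)+\frac1{16}gg^\top.\tag{7}$$

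**Design version.** Let $1\le t\le M$ and $n_t=\binom{M+t}{t}$. For a probability measure $\mu$ on $K$, let $G(\mu)$ be the Gram matrix in $L^2(\mu)$ of the $n_t$ monomials of degree at most $t$.

We use the theorem of Kiefer and Wolfowitz [1960]. If $K$ is compact with nonempty interior, then $\det G(\mu)$ has a maximizer supported on at most $n_t^2$ points, and this maximizer satisfies

$$\max_K p^2\le n_t\int p^2\,d\mu\qquad\text{for every polynomial $p$ of degree at most $t$.}\tag{8}$$

Take any $w_0\in K$, and let $S=\operatorname{supp}\mu-w_0$. Applying (8) to $p(w)=(a\cdot(w-w_0))^t$ gives (3) with

$$\gamma^2=n_t^{1/t}\le 2eM/t .$$

The update intersects $K$ with the cut.

### A.2 Convergence Proof

*Proof of Theorem 1.* Take $c=10^{-5}$. In case (b) this ensures $t\le M$, and in both cases

$$\sigma\le10^{-4}\gamma^{-2}.\tag{9}$$

Let $J$ be one more than the bound on the number of cuts in Lemma 5. Let $P$ bound the number of probes per round, so that $P=2M+1$ or $P=2n_t^2+1$. Set $m=\lceil\log(200JP)\rceil$, and take $n$ as in Lemma 6.

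Apply Lemmas 4 and 5 round by round. With probability at least $0.99$, the conclusions of Lemma 4 hold in every round and $w^\star$ remains in $K$. Outside this event, the algorithm may return any point of $\mathcal W$ if a step is undefined.

On this event, Lemma 5 shows that the loop ends with $sD\le1$. Lemma 4(i) then gives the hypothesis of Lemma 6, which yields (5) with conditional probability at least $0.98$.

The method uses at most $JPm+n$ draws, and evaluates $L$ at no more than $2Jm+n$ points. In case (a), $J=\tilde O(M)$. In case (b), $JPm\le n_t^{O(1)}\,\tilde O(1)$ and $M\le n_t$, while

$$\log n_t\le t\log(2eM/t)=O(M\sigma\log(1/\sigma)).$$

This gives the stated costs. ∎

### A.3 Useful Lemmas

For a given round, define the convex function

$$\Psi(x)=A(w_0+x)-A(w_0)-x\cdot\bar\phi_0=\log\mathbb E_{\pi_{w_0}}e^{x\cdot(\phi-\bar\phi_0)} .$$

Let $\mathcal C=\operatorname{conv}(\pm sS)$. By (3) and the separation theorem, $\mathcal C$ contains $\pm20(K-w_0)$.

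**Lemma 4 (Cuts are valid).** *Suppose that (9) holds and $w^\star\in K$. Given the earlier rounds, with probability at least $1-2Pe^{-m}$:*

*(i) $|\Psi|\le sD+1$ on $\mathcal C$;*

*(ii) if $sD>1$, then $|a\cdot w^\star-y|\le D/(12\gamma)$.*

*Proof.* Fix a probe $w=w_0+sv$. Under $\pi_w$, the variable $d\pi_{w_0}/d\pi_w$ has mean one, and $e^{|r|/\sigma}\,d\pi/d\pi_w$ has mean at most two. Apply Markov's inequality to the product of each over the $m$ draws. Except with probability $2e^{-m}$,

$$A(w)-A(w_0)\le sv\cdot\bar\phi_v+1,\tag{10}$$

$$\Big(\frac1\sigma-1\Big)|\bar r_v|\le(w-w^\star)\cdot\bar\phi_v+A(w^\star)-A(w)+2,\tag{11}$$

where $\bar r_v$ is the batch average of $r$. For (11) we used

$$\log\frac{d\pi}{d\pi_w}=-r+(w^\star-w)\cdot\phi-A(w^\star)+A(w).$$

Assume that (10) and (11) hold for all probes, and put $H=sD+1$.

By (10), $\Psi(sv)\le sv\cdot(\bar\phi_v-\bar\phi_0)+1\le H$. Convexity gives $\Psi\le H$ on $\mathcal C$. Since $\Psi(0)=0$ and $\mathcal C$ is symmetric, we also have $\Psi(x)\ge-\Psi(-x)\ge-H$ there. This proves (i).

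The right side of (11) equals

$$(w-w^\star)\cdot(\bar\phi_v-\bar\phi_0)+\Psi(w^\star-w_0)-\Psi(sv)+2,$$

which is at most $(s+1)D+2H+2\le4H$. Hence $|\bar r_v|\le8\sigma H$ for every probe. If $sD>1$, then (6) and (9) give

$$|a\cdot w^\star-y|=|\bar r_v-\bar r_0|\le16\sigma H\le640\,\sigma\gamma D\le\frac D{12\gamma}.\qquad∎$$

**Lemma 5 (Number of cuts).** *Suppose every cut satisfies $|a\cdot w^\star-y|\le D/(12\gamma)$. Then $w^\star$ remains in $K$. The number of cuts is $O(M\log(MRB))$ in the ellipsoid version and $O(t\,n_t\log(MRB))$ in the design version.*

*Proof.* At every cut, $D>1/s$ and $\|a\|_2\le2R\sqrt M$.

*Ellipsoid version.* Choose coordinates in which $K$ is the unit ball and the cut constrains $x_1$. Points of $K$ in the cut satisfy $|x_1-\alpha|\le1/(6\sqrt M)$. Therefore

$$16(x_1-\alpha)^2+\frac M{M+1}\sum_{i\ge2}x_i^2\le\frac4{9M}+\frac M{M+1}\le1 .$$

So these points lie in the ellipsoid (7). Its volume is at most $\sqrt e/4<1/2$ times that of $K$.

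Consequently, each cut multiplies $\det\Sigma^{-1}$ by at least $4$. Each cut also increases $\operatorname{tr}\Sigma^{-1}$ by at most $16\|a\|_2^2/D^2\le64MR^2s^2$. Initially $\Sigma=4B^2I$. After $j$ cuts, the AM–GM inequality gives

$$4^{j/M}\le1+256\,jB^2R^2s^2 ,$$

so $j=O(M\log(MRB))$.

*Design version.* Let $\mu$ and $\mu'$ be the optimal designs before and after a cut, and let $T=G(\mu)^{-1/2}G(\mu')G(\mu)^{-1/2}$. Since $\mu'$ is supported in $K$, (8) gives $\operatorname{tr}T\le n_t$.

Consider $p(w)=(a\cdot w-y)^t$. Since $\max_K|a\cdot w-y|\ge D/2$, (8) gives

$$\frac{\int p^2d\mu'}{\int p^2d\mu}\le\frac{(D/6\gamma)^{2t}}{(D/2)^{2t}/n_t}=9^{-t}.$$

Thus $T$ has an eigenvalue of at most $1/9$. By AM–GM, the product of the other eigenvalues is at most $e$. So each cut at least halves $\Delta(K)=\max_\mu\det G(\mu)$.

Because $w^\star$ lies in the central half of every cut, $K$ always contains the ball of radius $r_0=1/(24\gamma sR\sqrt M)$ about $w^\star$. The functional $\Delta$ is monotone under inclusion. It is translation invariant, because translations act on the monomials by a unit triangular matrix. Scaling by $\lambda\le1$ multiplies it by at least $\lambda^{2tn_t}$. The number of cuts is therefore at most $2tn_t\log_2(2B/r_0)$. ∎

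**Lemma 6 (Refinement).** *Suppose that $w^\star\in K$, $\sigma\le10^{-4}$, and $|\Psi|\le2$ on $\mathcal C$. For a large absolute constant $C$, step 3 with $n=\lceil CM\varepsilon^{-2}\log(RB/\varepsilon)\rceil$ achieves (5) with probability at least $0.98$.*

*Proof.* We may assume that $\varepsilon$ is below a small constant, and prove (5) with $O(\varepsilon)$ in place of $\varepsilon$.

*Moments.* Let $\nu=\pi_{w_0}$ and $X_w=(w-w_0)\cdot(\phi-\bar\phi_0)$. The hypothesis gives $\mathbb E_\nu e^{20|X_w|}\le2e^2$ for all $w\in K$. The normalized importance weight is

$$\omega=\frac{d\pi}{d\nu}=\exp\big(X_{w^\star}-\Psi(w^\star-w_0)-r\big).$$

After an affine change of the intercept, the residual in step 3 is $Y_w+b$, where $Y_w=X_w-X_{w^\star}+r$. Write $\omega^2=\omega^{1/2}\omega^{3/2}$ and apply the Cauchy–Schwarz inequality:

$$\mathbb E_\nu\big[\omega^2e^{4|Y_w|}\big]\le e^3\big(\mathbb E_\pi e^{11|r|}\big)^{1/2}\big(\mathbb E_\nu e^{8|X_w|+11|X_{w^\star}|}\big)^{1/2}=O(1).\tag{12}$$

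In particular, there is an absolute constant $b_0$ with $\mathbb E_\pi|Y_w|\le b_0-1$ for all $w\in K$.

*The comparator.* Let $F(w,b)=\mathbb E_\pi\rho(Y_w+b)$, and let $\hat F$ be the sample average of $\omega\,\rho(Y_w+b)$. Step 3 minimizes $\hat F$. Put

$$\psi_1(x)=xe^x-e^x+1,\qquad \psi_2(x)=e^x-1-x .$$

Comparing their power series with (4) gives

$$0\le\rho(x)-1-\psi_i(x)\le|x|^3e^{|x|},\qquad i=1,2.\tag{13}$$

The expectations $\mathbb E_\pi\psi_1(r)$ and $\mathbb E_\pi\psi_2(r)$ are the two KL divergences at $w^\star$. By (6), $F^\star=F(w^\star,0)$ therefore satisfies

$$F^\star-1\le\underline{\mathrm{KL}}(w^\star)+O(\sigma^3)=O(\sigma^2).\tag{14}$$

*Uniform deviation.* The function $\log\rho$ is $2$-Lipschitz, because $2\rho(x)-|\rho'(x)|=4+(|x|-2)e^{|x|}>0$. In particular, $\rho(x)\le e^{2|x|}$. By (12), the summands of $\hat F$ have bounded second moments on the set $\mathcal D=(K\cap\mathcal W)\times[-b_0,b_0]$.

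For independent copies of a nonnegative variable $Z$, the average of $n$ copies is below $\mathbb EZ-\varepsilon$ with probability at most $\exp(-n\varepsilon^2/(2\mathbb EZ^2))$ [Maurer, 2003]. The functions $Y_w+b$ with $(w,b)\in\mathcal D$ have an $\varepsilon$-net in the uniform norm of size $O(RB/\varepsilon)^{M+1}$. A union bound and the Lipschitz property give, with probability at least $0.99$,

$$F\le e^{2\varepsilon}\big(e^{2\varepsilon}\hat F+\varepsilon\big)\quad\text{on }\mathcal D .$$

By Chebyshev's inequality, $\hat F(w^\star,0)\le F^\star+\varepsilon$ with probability at least $0.99$.

On both events, consider the convex set of feasible $(w,b)$ with $\hat F(w,b)\le\hat F(w^\star,0)$. Its points in $\mathcal D$ satisfy $F\le F^\star+O(\varepsilon)<2$. When $|b|=b_0$, Jensen's inequality gives $F\ge\rho(1)=2$. The set contains $(w^\star,0)$, so by convexity it lies entirely in $\mathcal D$. A minimizer $(\hat w,\hat b)$ therefore exists, and

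$$u:=F(\hat w,\hat b)-1\le F^\star-1+O(\varepsilon).\tag{15}$$

*Conversion to KL.* Let $Y=Y_{\hat w}+\hat b$ and $z=\mathbb E_\pi e^Y$, so that $d\pi_{\hat w}/d\pi=e^Y/z$. By (13),

$$\mathrm{KL}(\pi\|\pi_{\hat w})=\log z-\mathbb E_\pi Y\le\mathbb E_\pi\psi_2(Y)\le u .$$

Writing $\kappa=\mathrm{KL}(\pi_{\hat w}\|\pi)$, we also have

$$u\ge\mathbb E_\pi\psi_1(Y)=z(\kappa+\log z)-z+1\ge1-e^{-\kappa},$$

where the last step minimizes over $z$. Since $u\le1/2$, this gives $\kappa\le u+u^2$. Combining these bounds with (14) and (15) completes the proof. ∎

## B Query Lower Bound

### B.1 Proof of Theorem 2

**The instances.** Let $n=\lfloor M/2\rfloor$, and let $\pi_0$ be uniform on the unit sphere $\Theta\subset\mathbb R^n$. For parameters $t\ge9$ and $\beta\le1/2$, set

$$\delta=\sqrt{2t/n},\qquad b=\beta/\delta,\qquad a=t+3+4n\beta^2,\qquad s=3a/b .$$

Our choices below ensure that $b\ge3$, so $s\le a$.

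For a unit vector $u$, let $C_u$ be the spherical cap about $u$ with prior mass $e^{-a}$. Define $f$ and $h$ as follows.

- On $C_u$, let $f=bu$ and $h=0$.
- Off $C_u$, let $f(\theta)=\theta$, and let $h(\theta)$ be $s\,u\cdot\theta$ clipped to $[-s\delta,s\delta]$.

Set $\ell_{2i-1}=f_i$ and $\ell_{2i}=-f_i$ for $i\le n$, and $\ell_{M+1}=s\,u\cdot f-h$. All other log-likelihoods are zero. Up to a constant, any bounded function is the log-likelihood of a Bernoulli observation, so this is a valid model.

Then $L=s\,u\cdot f-h$. The coreset posteriors are the measures $\pi_z\propto e^{z\cdot f}\pi_0$, where $z_i=w_{2i-1}-w_{2i}$.

**A good coreset exists.** Let $w^\star$ consist of the positive and negative parts of $z^\star=su$. Its total weight is at most $a\sqrt n$, which is at most $M^2$ for our choices.

Under both $\pi$ and $\pi_{w^\star}$, the unnormalized mass of $C_u$ is $e^{2a}$, and that of its complement is at most $e^s\le e^a$. So both measures give $C_u$ probability at least $1-e^{-a}$.

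The log density ratio is $r=h+r_0$ for a constant $r_0$. Since $\mathbb E_\pi e^r=1$, we have $|r_0|\le s\delta$. Comparing the two masses of $C_u$ gives $|r_0|\le2e^{-a}$. Hence

$$|r|\le2s\delta\ \text{ everywhere},\qquad |r|\le2e^{-a}\ \text{ on }C_u.\tag{16}$$

For part (a), take $\beta=1/2$ and $t=n\sigma/48$. Then $3\le b\le\sqrt n$, $a\ge n$, and $2s\delta=a\sigma/2$. For large $M$, (16) gives

$$\mathbb E_\pi e^{|r|/\sigma}\le\exp(2e^{-a}/\sigma)+e^{-a/2}\le2,\qquad \overline{\mathrm{KL}}(w^\star)\le(2+a)e^{-a}\le e^{-cM}.$$

For part (b), take $\beta=3\delta$ and $t=(n\eta^2)^{1/3}/36$. Then $\beta\le1/2$ for large $M$, and $s=a\le76t$. So $|r|\le2s\delta\le216\,t^{3/2}/\sqrt n=\eta$.

In both parts, $t\ge9$ once $C$ is large enough.

**The coreset cannot be found.** Let $u$ be uniformly random. We compare the instance with a reference oracle that does not depend on $u$. This oracle draws from $\nu_z=e^{z\cdot\theta-\Lambda(z)}\pi_0$, where $\Lambda$ is the log normalizer. It answers evaluations with $f(\theta)=\theta$ and $\ell_{M+1}(\theta)=0$.

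We need two estimates for caps. The first is the standard bound

$$\Pr(u\cdot z>\delta\|z\|_2)\le e^{-n\delta^2/2}=e^{-t}.$$

For the second, write $\theta=G/\|G\|_2$ with $G$ standard Gaussian. If $G_1\ge2\beta\sqrt n$ and $\sum_{i\ge2}G_i^2\le2n$, then $\theta_1\ge\beta$. By Markov's inequality and the bound $\Pr(G_1\ge x)\ge e^{-x^2}/4$, we get $\pi_0(\theta_1\ge\beta)\ge e^{-3-4n\beta^2}$. Restricting the integral that defines $\Lambda$ to such a cap gives

$$\Lambda(z)\ge\beta\|z\|_2-3-4n\beta^2 .\tag{17}$$

The unnormalized densities of $\pi_z$ and $\nu_z$ agree off $C_u$. Hence both $\mathrm{TV}(\pi_z,\nu_z)$ and $\pi_z(C_u)$ are at most

$$\nu_z(C_u)+\exp\big(b\,u\cdot z-a-\Lambda(z)\big).$$

The first term has mean $e^{-a}$ over $u$. By (17), the second is at most $e^{-t}$ whenever $u\cdot z\le\delta\|z\|_2$. So for every fixed $z$,

$$\mathbb E_u\,\mathrm{TV}(\pi_z,\nu_z)\le3e^{-t},\qquad \mathbb E_u\,\pi_z(C_u)\le3e^{-t}.\tag{18}$$

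An evaluation at a fixed $\theta$ differs from the reference answer only if $\theta\in C_u$ or $|u\cdot\theta|>\delta$. This also has probability at most $3e^{-t}$.

Couple a real run of $q$ queries with a reference run until their first disagreement. The queries and the output of the reference run are independent of $u$. The runs therefore disagree with probability at most $3qe^{-t}$. Applying (18) to the reference output shows that, in the real run, $\mathbb E\,\pi_{\hat w}(C_u)\le3(q+1)e^{-t}$.

Since $\pi(C_u)\ge1-e^{-t}$, any $q\le e^{t/2}$ gives

$$\mathbb E\,\mathrm{TV}(\pi_{\hat w},\pi)\ge1-7e^{-t/2}\ge0.9 .$$

Some fixed $u$ satisfies the same bound. ∎

### B.2 Extensions

**Uniform subsampling.** Replicate each of the $2n$ cancelling observations a large, equal number of times. This leaves $L$ unchanged. With high probability, a uniform subsample of size $O(n\log n)$ contains every replicated type and misses the exceptional observation. The family of coreset posteriors is then the same as above.

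**The other assumptions of Chen et al. [2025].** Append to $\theta$ a vector $\xi$ that is independent and uniform on $\{\pm1\}^M$ under the prior. Add $M^{-4}\xi_m$ to $\ell_m$ for each $m\le M$. This changes $r$ uniformly by $O(M^{-2})$ and reveals nothing about $u$. Now $\mathrm{Cov}_{\pi_w}(\phi)\succeq\frac12M^{-8}I$ for all $w\in\mathcal W$. With the kernel that samples $\pi_w$ exactly, the bounded gradient, mixing and noise assumptions thus hold with polynomial constants.

## C Hardness for Logistic Regression

A Label Cover instance consists of a bipartite graph $(U,V,E)$, a label set $[Q]$, and maps $p_e:[Q]\to[Q]$ for $e\in E$. All vertices of $V$ have the same degree $\Delta$. A labelling satisfies $e=(u,v)$ if $p_e$ maps the label of $u$ to the label of $v$.

We use the following consequence of the PCP and parallel repetition theorems [Arora et al., 1998; Raz, 1998]. For each $\delta>0$ there is a $Q$ for which it is NP-hard to distinguish fully satisfiable instances from those in which every labelling satisfies at most a $\delta$ fraction of the edges.

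*Proof of Theorem 3.* Let $c_0=e^{-18}/4$, and fix $\delta<c_0\varepsilon^2/32$.

**The reduction.** Index the coreset points by vertex–label pairs. Let $Fw=b$ denote the system

$$\sum_iw_{u,i}=1\quad(u\in U),\qquad w_{v,j}-\sum_{i:\,p_e(i)=j}w_{u,i}=0\quad(e=(u,v)\in E,\ j\in[Q]).$$

It has $d$ rows, and columns $F_1,\dots,F_M$. We call the indices in $V\times[Q]$ *right* indices. Their columns have disjoint supports and norm $\sqrt\Delta$.

Choose $\tau\ge1$ such that

$$p:=\frac{e^{-\tau^2/2}}{\tau\sqrt{2\pi}}\in\Big[\frac{\varepsilon}{16|V|},\frac{\varepsilon}{8|V|}\Big].$$

Choose $k=\kappa\tau$ with $4+\log Q\le\kappa\le8+2\log Q$. Then $e^{k^2/2}$ is polynomial in $M$. Let $W$ be a sufficiently large power of $M+d$, with exponent depending only on $\varepsilon$.

The covariates are

$$x_m=\frac k{\sqrt\Delta}F_m\quad(m\le M),\qquad x_{M+1}=\frac k{\sqrt\Delta}\Big(Wb-\sum_mF_m\Big).$$

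Pad the data set to size $N=WM$ with zero covariates, which do not affect any posterior. Let $\mu=\sum_nx_n=kWb/\sqrt\Delta$ and $\nu=\mathcal N(\mu,I)$. Under $\nu$, the variables $G_m=F_m\cdot(\theta-\mu)/\sqrt\Delta$ for right indices $m$ are independent standard Gaussians.

Choose the offsets so that

$$z_m=k(G_m-\tau)-\log W\quad\text{for right indices},\qquad \mathbb E_\nu e^{z_n}\le W^{-2}\quad\text{for all other }n\le M+1 .$$

The ranges allowed for $\tau$ and $\kappa$ let us take all entries to be rational, of polynomial size and bit length.

Write $\psi(z)=\log(1+e^z)\le e^z$. Then

$$\frac{d\pi}{d\nu}\propto e^{-\Phi},\qquad \Phi=\sum_{n\le M+1}\psi(z_n),\qquad \mathbb E_\nu\Phi\le\frac{(M+1)e^{k^2/2}}W\le\frac\varepsilon4 .$$

In particular, $d\pi/d\nu\le2$. For $w\ge0$, the function $g=\log(d\pi_w/d\nu)$ is concave and is given by

$$g(\theta)=\frac k{\sqrt\Delta}(Fw-Wb)\cdot(\theta-\mu)-\sum_mw_m\psi(z_m)+\text{constant}.\tag{19}$$

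**Satisfiable instances have good weights.** Let $w\in\mathcal W$ be $W$ times the indicator of a satisfying labelling. The linear term in (19) then vanishes. For a standard Gaussian $G$, since $k\ge2\tau$,

$$\mathbb E\min\{1,e^{k(G-\tau)}\}\le p+p\tau\int_0^\infty e^{-(k-\tau)x}dx\le2p .$$

Hence $Z=\mathbb E_\nu\exp(-\sum_mw_m\psi(z_m))$ satisfies $1-Z\le2p|V|+|U|/W\le\varepsilon/3$. Since $d\pi_w/d\nu\le1/Z$ and $d\pi/d\nu\ge e^{-\Phi}$,

$$\mathrm{KL}(\pi_w\|\pi)\le-\log Z+\mathbb E_\nu\Phi/Z\le\varepsilon .$$

**Good weights give a good labelling.** Suppose that $w\ge0$ and $\mathrm{KL}(\pi_w\|\pi)\le1/\varepsilon$. Then $\mathrm{KL}(\pi_w\|\nu)\le2/\varepsilon$. Let $T$ be the set of right indices with $w_m\ge W/(4Q)$.

*Step 1: $T$ is small.* Fix $m\in T$. Let $q$ be the log density of $G_m$ under $\pi_w$, relative to $\mathcal N(0,1)$. Marginals of log-concave functions are log-concave, by Prékopa's theorem. So (19) shows that $q+\chi$ is concave, where

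$$\chi(x)=w_m\,\psi\big(k(x-\tau)-\log W\big).$$

Let $I_j=[\tau+2j/\tau,\ \tau+(2j+1)/\tau]$ for $j=0,1,2$, and take any points $y_j\in I_j$. Then $y_1=(1-\lambda)y_0+\lambda y_2$ with $\lambda\ge1/5$. For large $W$, the argument of $\psi$ is negative on these intervals, so $e^z/2\le\psi(z)\le e^z$ there. Therefore

$$q(y_1)-(1-\lambda)q(y_0)-\lambda q(y_2)\ \ge\ \frac{\chi(y_2)}5-\chi(y_1)\ \ge\ \frac1{4Q}\Big(\frac{e^{4\kappa}}{10}-e^{3\kappa}\Big)>2 .$$

It follows that $|q|>1$ throughout at least one of the three intervals. Each interval has Gaussian mass at least $e^{-18}p$. The function $qe^q-e^q+1$ is nonnegative, and is at least $1/4$ when $|q|\ge1$. So the law of $G_m$ has KL divergence at least $c_0p$ from $\mathcal N(0,1)$.

The KL divergence to a product measure is at least the sum of the marginal divergences. Hence $|T|\,c_0p\le2/\varepsilon$, and

$$|T|\le\frac{32|V|}{c_0\varepsilon^2}.\tag{20}$$

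*Step 2: the linear system is nearly feasible.* We claim that some $\tilde w$ satisfies

$$0\le\tilde w\le w,\qquad \|F\tilde w-Wb\|_\infty\le W/(4Q).\tag{21}$$

By (19), $\nabla g=(k/\sqrt\Delta)(F\tilde w-Wb)$, where $\tilde w_m=w_m(1-\psi'(z_m))\in[0,w_m]$. If the claim fails, then $\|\nabla g\|_\infty\ge\Gamma:=kW/(4Q\sqrt\Delta)$ everywhere.

On a line parallel to axis $i$, the concave function $g$ has at most two monotone pieces. So the part of the line where $|g|\le\log W$ and $|\partial_ig|\ge\Gamma$ has length at most $4(\log W)/\Gamma$. Summing over $i$ gives $\nu(|g|\le\log W)\le4d(\log W)/\Gamma$. Markov's inequality gives $\nu(g>\log W)\le1/W$. Thus

$$\int\min\{1,e^g\}\,d\nu\le\frac2W+\frac{4d\log W}\Gamma .$$

By the Bretagnolle–Huber inequality, the left side is at least $\frac12e^{-\mathrm{KL}(\pi_w\|\nu)}\ge\frac12e^{-2/\varepsilon}$. This is a contradiction for large $W$, which proves (21).

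*Step 3: decoding.* By (21), each $u\in U$ has a label $i_u$ with $\tilde w_{u,i_u}\ge W/(2Q)$. For each edge $e=(u,v)$, (21) then gives $(v,p_e(i_u))\in T$.

Label each $v\in V$ uniformly at random from $T_v=\{j:(v,j)\in T\}$. By regularity, Jensen's inequality and (20), the expected fraction of satisfied edges is

$$\frac1{|V|}\sum_{v\in V}\frac1{|T_v|}\ge\frac{|V|}{|T|}\ge\frac{c_0\varepsilon^2}{32}>\delta .$$

So if no labelling satisfies more than a $\delta$ fraction of the edges, every $w\ge0$ has $\mathrm{KL}(\pi_w\|\pi)>1/\varepsilon$. This proves the first statement.

For the second statement, suppose we are given $w\ge0$ with $\mathrm{KL}(\pi_w\|\pi)\le1/\varepsilon$. Linear programming finds $\tilde w$ as in (21), and hence the labels $i_u$. Giving each $v$ its best label then satisfies more than a $\delta$ fraction of the edges. A polynomial-time method for finding such $w$ would therefore solve the Label Cover problem. ∎
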